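# Localized Distances for Deterministic Clustering: The Optimal $k$-Median Approximation in $O(nk)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well metric $k$-median can be approximated by a deterministic algorithm running in near-optimal time, which answers a question of Costa and Farokhnejad (2025). We use a fact that also underlies the localization argument of de Mathelin et al. (2022): Lipschitz functions that agree on a set of medoids are close wherever a medoid is near. Applying it to the unknown metric itself, we choose which distances to query. For every $K\ge\max(k,2)$, this gives a deterministic $O(\log n/\log K)$-approximation in time $O(nK)$, and we prove a matching lower bound. In particular, a constant factor is achievable in time $O(nk)$ whenever $k\ge n^{\Omega(1)}$. For metrics of negative type, the factor is constant for every $k$. Hence $k$-median and $k$-means in $\mathbb R^p$ admit deterministic constant-factor approximations in time $O(nkp)$.

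## 1 Introduction

The $k$-median problem, also called $k$-medoids, asks for $k$ centers that minimize the total distance from $n$ data points to their nearest center. On large data sets, reading all pairwise distances is too expensive. Any bounded approximation needs $\Omega(nk)$ of them, and a randomized algorithm reaches a constant factor in time $\tilde O(nk)$ (Mettu and Plaxton, 2004). Here $\tilde O$ hides polylogarithmic factors.

Deterministic algorithms have been less successful. Those that read the whole distance matrix reach a constant factor in quadratic time (Mettu and Plaxton, 2003). Those that cluster small blocks and merge the results run in time $\tilde O(nk)$, but lose accuracy at every level of merging (Guha et al., 2000). The best previous ratio that we know in this running time is $O(\log(n/k))$, due to Costa and Farokhnejad (2025). They also prove the lower bound $\Omega(\log n/(\log k+\log\log n))$ and ask for the optimal ratio. For $k=\sqrt n$, their bounds leave everything between a constant and $\log n$ open.

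We show that their lower bound is the answer for every $k$. Section 2 introduces a localized distance, reminiscent of the localized discrepancy bound of de Mathelin et al. (2022), and states the results. Section 3 describes the algorithm. It uses the current medoids only to select queries and builds the next medoids from the exact answers, so errors do not accumulate over the levels. Section 4 discusses earlier work and limitations. All proofs are in the appendix.

## 2 Localization-Based Clustering

### 2.1 Setup and definitions

Let $V$ be a set of $n$ points in a metric space $(\mathcal X,d)$. For $z\in\{1,2\}$ and $C\subset\mathcal X$, write

$$\mathrm{cost}_z(C)=\Big(\sum_{x\in V}d(x,C)^z\Big)^{1/z},\qquad \mathrm{opt}_z=\inf_{C\subset\mathcal X,\ |C|\le k}\mathrm{cost}_z(C).$$

The case $z=1$ is $k$-median. The case $z=2$ is the square root of the $k$-means objective.

An algorithm sees $V$ only through distance queries and returns centers in $V$. We use the real RAM model, in which a query, a comparison, an arithmetic operation and the extraction of a binary exponent each take unit time.

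Throughout, $K\ge\max(k,2)$ is an integer that sets the budget per point, and

$$h=\lceil \log n/\log K\rceil .$$

The metric has *negative type* if $\sum_{i,j}a_ia_jd(x_i,x_j)\le0$ whenever $\sum_i a_i=0$. The Euclidean and $\ell_1$ distances have this property in every dimension.

We will move the data onto a few representatives, with the following guarantee.

**Definition 1. Summary.** Let $P\subset V$ carry positive weights $w$. A map $\sigma:P\to P$ is an *$(\alpha,\beta)$-summary* if, for every $C\subset\mathcal X$ with $1\le|C|\le K$ and every $r\ge0$,

$$w\{x: d(x,\sigma(x))>\alpha r\}\ \le\ \beta\, w\{x: d(x,C)>r\}.$$

Its *size* is $|\sigma(P)|$.

### 2.2 Localized distance

Two $1$-Lipschitz functions that agree on a labeled set $\Pi$ differ at $x$ by at most $2d(x,\Pi)$. De Mathelin et al. (2022) use this fact to show that good medoids are good points to label. In our setting the unknown function is the metric, which is $1$-Lipschitz in each argument, and a label is the answer to a distance query.

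**Definition 2. Localized distance.** Let $\pi$ send each point to a medoid. We set

$$d_\pi(x,y)=d(x,\pi(x))+d(\pi(x),\pi(y))+d(\pi(y),y).$$

This quantity is known for all pairs once we have queried the distances between medoids and one further distance per point. The triangle inequality gives

$$d(x,y)\ \le\ d_\pi(x,y)\ \le\ d(x,y)+2d(x,\pi(x))+2d(y,\pi(y)).\tag{1}$$

Suppose that the points of a cluster of radius $r$ lie within $O(r)$ of their medoids. For a point $x$ of this cluster, query the $T$ points that minimize $d_\pi(x,\cdot)$. By (1), there are two possibilities:

- The list contains the whole cluster, and we learn the exact distances from $x$ to all its members.
- The list misses a member. Then all $T$ listed points lie within $O(r)$ of $x$, so $x$ already has a large known neighborhood.

Repeating this argument on growing blocks gives our main tool.

**Proposition 1.** *For any $m$ points with unit weights, a $(36,8)$-summary of size $O(m/\sqrt K+K^{2/3}m^{1/3})$ can be computed deterministically in time $O(mK)$.*

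With the same budget, one level of the block method of Guha et al. (2000) for $K$ centers shrinks the data by a constant factor. Proposition 1 shrinks large inputs by a factor of order $\sqrt K$.

### 2.3 Main results: optimal deterministic approximation

**Theorem 1.** *Let $\max(k,2)\le K\le n$ and $z\in\{1,2\}$. In each of the following cases, a deterministic algorithm running in time $O(nK)$ returns $S\subset V$ with $|S|\le k$ and the stated cost.*

*(a) In every metric space, $\mathrm{cost}_z(S)\le O(h)\,\mathrm{opt}_z$.*

*(b) In every metric space of negative type, $\mathrm{cost}_z(S)\le O(1)\,\mathrm{opt}_z$.*

*All implied constants are absolute.*

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $k<n$, $K\ge\max(k,2)$ and $z\in\{1,2\}$. For every deterministic algorithm making at most $nK$ queries, there is a metric on $V=\mathcal X$ for which its output $S$ satisfies $\mathrm{cost}_z(S)\ge c\,h\,\mathrm{opt}_z$.*

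The best deterministic ratio for $k$-median in time $O(nK)$ is therefore $\Theta(h)$. Taking $K$ of order $k+\log n$ in Theorem 1, and $K=k\,\mathrm{polylog}\,n$ in Theorem 2, shows that the best ratio in time $\tilde O(nk)$ is

$$\Theta\Big(\frac{\log n}{\log k+\log\log n}\Big).$$

For metric $k$-means it is the square of this quantity. In $\mathbb R^p$ a query takes time $O(p)$, so part (b) gives a constant factor within the asymptotic cost of one iteration of Lloyd's method.

The construction also handles changing data.

**Corollary 1.** *Suppose that $V$ starts empty, undergoes insertions and deletions, and always has at most $n$ points. There is a deterministic data structure with amortized update time $O(K\log n)$ that returns on request, in time $O(K^2\log^6n)$, centers with the guarantees of Theorem 1.*

A sequence of $n$ insertions and one request is a static algorithm. By Theorem 2, the displayed ratio is thus also optimal in general metrics for update time $\tilde O(k)$ and request time $\tilde O(k^2)$.

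## 3 Localization-Based Algorithm

The *radius* of a list $N(x)$ attached to a point $x$ is $\max_{y\in N(x)}d(x,y)$. We turn lists into medoids with the following routine.

**Pack$(B,N)$.** Each $x\in B$ has a list $N(x)\subset B$. Scan the points by increasing radius. If $N(x)$ meets the list of an earlier medoid, send $x$ to such a medoid. Otherwise make $x$ a medoid and send it to itself. Return the resulting map.

Algorithm 1 assigns representatives to at least a quarter of its input. Proposition 1 is obtained by running it repeatedly on the unassigned points.

> **Algorithm 1: Localized step.** The input is a set $P$ of $m$ points.
>
> 1. Let $L$ be the largest integer with $4^L\le\sqrt K$ and $4\cdot8^LK\le m$. If $L<1$, return $F=P$ and the identity map.
> 2. Set $T=4^L$, $s_i=4^i$ and $b_i=4\cdot8^iK$. Let $U$ consist of the first $M=b_L\lfloor m/b_L\rfloor$ points. The *level-$i$ blocks* partition $U$ into consecutive runs of $b_i$ points. Let $\pi_0$ be the identity.
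> 3. For $i=1,\dots,L$ and each level-$i$ block $B$:
>    - Query all distances within $\pi_{i-1}(B)$.
>    - For $x\in B$, let $\Gamma_i(x)$ be the $T$ points $y\in B$ with smallest $d_{\pi_{i-1}}(x,y)$.
>    - Query the distances from $x$ to $\Gamma_i(x)$, and let $N_i(x)$ be the $s_i$ closest of these points.
>    - Define $\pi_i$ on $B$ as Pack$(B,N_i)$.
> 4. Let $\Gamma(x)$ be a list of least radius among $\Gamma_1(x),\dots,\Gamma_L(x)$. On each level-$L$ block $B$, define $\sigma$ as Pack$(B,\Gamma)$.
> 5. Return the set $F$ of the $M/2$ points with smallest $d(x,\sigma(x))$, together with $\sigma|_F$.

Once the data have been compressed, we can spend time polynomial in $K$ on each remaining point. The next result does so by reading the distances along an expander graph.

**Proposition 2.** *For any $m\le n$ points with unit weights, a $(2h,8)$-summary of size $O(K^2\log 2m)$ can be computed deterministically in time $O(mK^{36})$. For metrics of negative type, $2h$ can be replaced by $14$.*

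The full algorithm has four stages.

1) Apply Proposition 1 once if $n\le K^2$, and 70 times otherwise.

2) If $n>K^{71}$, apply Proposition 2.

3) At this point $O(\sqrt{nK})$ representatives remain. Query all their distances and compress them once more.

4) Run a quadratic-time constant-factor algorithm on the weighted representatives.

Each stage takes time $O(nK)$. Only the second loses more than a constant factor. The first three give the following result.

**Proposition 3.** *For $2\le K\le n$, an $(\alpha,\beta)$-summary of $V$ of size $O(\min\{\sqrt{nK},\,K\log^2n\})$ can be computed deterministically in time $O(nK)$, with $\alpha=O(h)$ and $\beta=O(1)$. For metrics of negative type, $\alpha=O(1)$.*

## 4 Related Work and Discussion

### 4.1 Related work

*Localization and medoids.* De Mathelin et al. (2022) bound a localized discrepancy by the $k$-medoids cost in order to select labels under domain shift. They do not study the worst-case approximability of that cost under a query budget. Pruning distance computations by the triangle inequality is classical (Burkhard and Keller, 1973; Elkan, 2003; Newling and Fleuret, 2017), and neighbor lists are often refined iteratively in practice (Dong et al., 2011). Our contribution is the worst-case guarantee of Proposition 1, which needs no assumption on dimension or distribution.

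*Fast clustering.* We compose summaries as Guha et al. (2000) do. Repeatedly removing the best-served points follows the successive sampling method of Mettu and Plaxton (2004), and Algorithm 1 takes the place of their random sample. Pack is the usual greedy selection of disjoint neighborhoods (Shmoys et al., 1997). Corollary 1 uses the lazy rebuilding scheme of Bhattacharya et al. (2023), whose algorithm is randomized.

*One center.* Chang (2018, 2022) studies the trade-off between queries and approximation for $k=1$. Theorem 2 combines his adversary and his use of an expander with the extension to $k$ centers by Costa and Farokhnejad (2025). It improves on the latter only by removing a $\log\log n$ term.

*Expanders and kernels.* Barhum et al. (2007) use expanders to estimate average distances, with better guarantees in Euclidean space than in general metrics. Our argument for negative type also uses greedy kernel halving (Karnin and Liberty, 2019), organized in blocks in the spirit of Chazelle and Matoušek (1996).

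### 4.2 Comparison with existing bounds

| Result | Deterministic | Time | $k$-median ratio |
|---|---|---|---|
| Mettu and Plaxton (2004) | no | $\tilde O(nk)$ | $O(1)$ |
| Mettu and Plaxton (2003) | yes | $O(n^2)$ | $O(1)$ |
| Guha et al. (2000) | yes | $\tilde O(nk)$ | $\mathrm{poly}(\log(n/k))$ |
| Costa and Farokhnejad (2025) | yes | $\tilde O(nk)$ | $O(\log(n/k))$ |
| Theorem 1(a) | yes | $O(nk)$ | $O(\log n/\log 2k)$, optimal |
| Theorem 1(a) | yes | $\tilde O(nk)$ | $O(\log n/\log(k\log n))$, optimal |
| Theorem 1(b), negative type | yes | $O(nk)$ | $O(1)$ |

In Euclidean space, Cohen-Addad et al. (2023) give deterministic $(1+\varepsilon)$-approximations in time exponential in $k$. We know of no earlier deterministic constant-factor algorithm that runs in time $O(nkp)$ for all $k$ and $p$.

### 4.3 Discussion about the assumptions and limitations

The results are asymptotic, and we report no experiments. Proposition 1 has moderate constants, but composing it 70 times makes those of Theorem 1 very large. The number 70 comes from our choice of a simple explicit expander.

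No bound on the ratio between the largest and smallest distance is needed. The theorems are stated for unweighted data. With polynomially bounded integer weights, using Lemma 1(c) from the first stage onward gives the same ratios in time $\tilde O(nK)$.

## 5 Conclusion and Future Work

Localizing the metric around a set of medoids lets a deterministic algorithm shrink its input by a power of $K$ while losing only a constant factor. As a result, once the budget reaches $nk$ queries, $k$-median has the same optimal deterministic ratio as $1$-median, up to constants. Two questions remain: the best leading constant, and whether Theorem 1(b) holds with a small explicit ratio.

---

# Appendix

The following conventions apply throughout.

- Given $C$ with $1\le|C|\le K$ and $r\ge 0$, a point $x$ is an *inlier* if $d(x,C)\le r$, and an *outlier* otherwise.
- The *label* of an inlier is a fixed nearest point of $C$. Inliers with the same label are within $2r$ of each other.
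- The pair $(C,r)$ *fits* $P$ if $P$ contains at most $|P|/8$ outliers.
- An *$\alpha$-step* takes a nonempty set $P$ and returns a nonempty $F\subset P$ and a map $\sigma:F\to P$. It must satisfy $d(x,\sigma(x))\le\alpha r$ for all $x\in F$ and every $(C,r)$ that fits $P$.
- Order statistics are computed in deterministic linear time. Ties are broken by any fixed rule.

## A Two elementary lemmas

**Lemma 1.**

*(a) Repeating an $\alpha$-step on the unassigned points until none remain gives an $(\alpha,8)$-summary for unit weights.*

*(b) Let $\sigma$ be an $(\alpha,\beta)$-summary of $(P,w)$. Let $\tau$ be an $(\alpha',\beta')$-summary of $\sigma(P)$ with weights $w(\sigma^{-1}(y))$. Then $\tau\circ\sigma$ is an $(\alpha+\alpha'(\alpha+1),\ \beta+\beta'(\beta+1))$-summary of $(P,w)$.*

*(c) Split $P$ into the classes $\{x:2^j\le w(x)<2^{j+1}\}$. Unit-weight $(\alpha,\beta)$-summaries of the classes together form an $(\alpha,2\beta)$-summary of $(P,w)$.*

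*(d) A unit-weight $(\alpha,\beta)$-summary of $V$ satisfies $\big(\sum_x d(x,\sigma(x))^z\big)^{1/z}\le\alpha\beta^{1/z}\,\mathrm{opt}_z$.*

*Proof.* Fix $(C,r)$ and let $o$ be the total weight of the outliers.

(a) As long as at least $8o$ points remain, $(C,r)$ fits the remaining set. Hence at most $8o$ points move by more than $\alpha r$.

(b) The points with $d(\sigma(x),C)>(\alpha+1)r$ have weight at most $(\beta+1)o$. So $\tau$ moves weight at most $\beta'(\beta+1)o$ by more than $\alpha'(\alpha+1)r$. Add the weight that $\sigma$ moves by more than $\alpha r$, and use the triangle inequality.

(c) Weights within a class differ by a factor of at most 2. Sum over the classes.

(d) For $|C|\le k\le K$, multiply the inequality of Definition 1 by $zr^{z-1}$ and integrate over $r>0$. Then take the infimum over $C$. ∎

**Lemma 2.** *Suppose that all lists have $s$ elements. Then $\pi=\mathrm{Pack}(B,N)$ has at most $|B|/s$ medoids, and $d(x,\pi(x))$ is at most twice the radius of $N(x)$. The running time is $O(|B|(s+\log|B|))$.*

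*Proof.* The lists of the medoids are disjoint subsets of $B$, which gives the count. The lists of $x$ and $\pi(x)$ share a point, and the radius of the second is at most that of the first. This gives the distance bound. For the running time, sort by radius and mark each point with the medoid whose list contains it. ∎

## B Proof of Proposition 1

We show that Algorithm 1 is a $36$-step, that it runs in time $O(mK)$, and that it uses at most

$$4m/\sqrt K+(32K)^{2/3}m^{1/3}\tag{2}$$

representatives. If $L<1$, then $K<16$ or $m<32K$, and all three claims hold for the identity map. Assume from now on that $L\ge1$. Then $M>m/2$, and every block has at least $T$ points.

**Accuracy.** Let $(C,r)$ fit $P$. Call $x\in U$ *settled* if $\Gamma(x)$ has radius at most $18r$. Let $A_0$ be the set of inliers in $U$ that are not settled. We will prove that $|A_0|\le M/4$.

Define $A_1\supset\dots\supset A_L$ recursively. The *level-$i$ mates* of $x\in A_{i-1}$ are the points of $A_{i-1}$, including $x$, with the same label and the same level-$i$ block as $x$. Let $A_i$ consist of the points of $A_{i-1}$ that have at least $s_i$ level-$i$ mates. There are at most $K$ labels and $M/b_i$ blocks, so

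$$|A_{i-1}\setminus A_i|\le Ks_i\,\frac M{b_i}=\frac M4\,2^{-i}.\tag{3}$$

We claim that for $1\le i\le L$ and every $x\in A_i$, the list $N_i(x)$ has radius at most $2r$.

We argue by induction on $i$. Every $y\in A_{i-1}$ satisfies $d(y,\pi_{i-1}(y))\le4r$. This is trivial for $i=1$, and otherwise follows from the induction hypothesis and Lemma 2.

Let $x\in A_i$ and let $y$ be a level-$i$ mate of $x$. By (1),

$$d_{\pi_{i-1}}(x,y)\le2r+8r+8r=18r.$$

Since $x$ is not settled, $\Gamma_i(x)$ contains a point $y'$ with

$$d_{\pi_{i-1}}(x,y')\ge d(x,y')>18r.$$

The list $\Gamma_i(x)$ consists of the points of the block with smallest localized distance, so it also contains $y$. It therefore contains all the mates of $x$. There are at least $s_i$ of them, each within $2r$ of $x$. This proves the claim.

Since $s_L=T$, we have $N_L(x)=\Gamma_L(x)$. By the claim, a point of $A_L$ would be settled, so $A_L$ is empty. Summing (3) gives $|A_0|\le M/4$.

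The set $U$ has at most $m/8<M/4$ outliers. Hence at least $M/2$ of its points are settled. By Lemma 2, each settled point satisfies $d(x,\sigma(x))\le36r$. The same bound then holds on $F$.

**Number of representatives.** Lemma 2 gives at most $M/T$ representatives. By the maximality of $L$, either $T>\sqrt K/4$ or $T=(8^L)^{2/3}>(m/(32K))^{2/3}$. This proves (2).

**Running time.** The blocks are nested. So for a level-$i$ block $B$, the set $\Pi=\pi_{i-1}(B)$ lies in $B$ and has at most $b_i/s_{i-1}$ points. The number of medoid pairs queried at level $i$ is at most

$$\frac M{b_i}\Big(\frac{b_i}{s_{i-1}}\Big)^2=64\,MK\,2^{-i}.$$

These numbers sum to $O(MK)$.

The order of the points $y$ by $d_{\pi_{i-1}}(x,y)$ depends only on $v=\pi_{i-1}(x)$, so one list per medoid suffices. First sort each fiber of $\pi_{i-1}$ by distance to its medoid. Then, for each $v\in\Pi$, build a heap on the first elements of the fibers, with keys $d(v,\pi_{i-1}(y))+d(\pi_{i-1}(y),y)$. Extract $T$ minima, each time inserting the next element of the same fiber.

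As $b_i\le4K^2$, the sorting costs $O(\log K)$ per point, and the heap costs $O(|\Pi|+T\log K)$ per medoid. The terms $O(|\Pi|)$ are covered by the count of medoid pairs. All other work, including Pack, costs $O(MT\log K)$ per level. Over all levels this is $O(M\sqrt K\log^2K)=O(MK)$.

**Repetition.** Each step assigns at least a quarter of its input. The running times and the bounds (2) of successive steps are therefore dominated by geometric series. Lemma 1(a) completes the proof. ∎

## C Proof of Proposition 2

We use two published results.

**Fact 1** (Gabber and Galil, 1981; see Hoory et al., 2006, Theorem 8.2). For every $a\ge1$, the Margulis graph on $\mathbb Z_a\times\mathbb Z_a$ is an $8$-regular multigraph whose nontrivial eigenvalues have absolute value at most $5\sqrt2$. The neighbors of a vertex are given by eight explicit affine maps.

**Fact 2** (Schoenberg, 1938). If $d$ has negative type, then the kernel $e^{-td(x,y)}$ is positive semidefinite for every $t>0$.

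Set

$$q=\lceil\log_2(8K)\rceil,\qquad\gamma=2^{-q},\qquad\lambda=\gamma^2/2,$$

so that $1/(16K)<\gamma\le1/(8K)$. Given a set $P$ of $m$ points, let $U\subset P$ have $M$ points, where $M$ is the largest power of 4 not exceeding $m$.

We will find, in time $O(mK^{34})$, a point $v\in U$ with the following property:

$$\text{for every $(C,r)$ that fits $P$,}\qquad |\{y\in U:d(v,y)\le\alpha r\}|\ge\gamma^2M/8.\tag{4}$$

Here $\alpha=2h$ in general and $\alpha=14$ for negative type.

This suffices. Sending the $\lceil\gamma^2M/8\rceil$ points nearest to $v$ onto $v$ is an $\alpha$-step. It uses one representative and assigns a fraction $\Omega(K^{-2})$ of its input. Repeating it takes $O(K^2\log2m)$ steps and total time $O(mK^{36})$, and Lemma 1(a) applies.

### C.1 Finding the scale

Since $M$ is a square, we can place the graph of Fact 1 on $U$. Take its smallest power $t$ with $(5\sqrt2/8)^t\le\lambda$. This multigraph has degree $D=8^t\le8\lambda^{-17}=O(K^{34})$ and can be listed in time $O(MD)$. Its normalized adjacency matrix $A$ is symmetric and satisfies

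$$\|A-\mathbf 1\mathbf 1^{\top}/M\|_{\mathrm{op}}\le\lambda.\tag{5}$$

Query the lengths of its $MD$ directed edges, including loops. Let $\rho$ be the smallest number such that at least a fraction $\gamma$ of them have length at most $\rho$. Call an edge *short* if its length is at most $\rho$.

We claim that $\rho\le2r$ whenever $(C,r)$ fits $P$. Since $M>m/4$, the set $U$ contains at least $M/2$ inliers. Group them by label into sets $U_1,\dots,U_K$, some possibly empty. By (5) and the Cauchy–Schwarz inequality, the fraction of edges with both ends in one group is

$$\frac1M\sum_j\mathbf 1_{U_j}^{\top}A\mathbf 1_{U_j}\ \ge\ \sum_j\frac{|U_j|^2}{M^2}-\lambda\ \ge\ \frac1{4K}-\lambda\ \ge\ \gamma.$$

All these edges have length at most $2r$, which proves the claim.

### C.2 General metrics

Let $A'$ be the symmetric matrix obtained from $A$ by keeping only short edges. Its entries sum to at least $\gamma M$.

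Repeatedly delete a vertex whose row sum in the remaining part of $A'$ is less than $\gamma/2$. Each deletion lowers the total by less than $\gamma$, so a nonempty set $Q$ survives. With a queue, this takes time $O(MD)$. Choose any $v\in Q$.

Let $B_t$ be the set of vertices reachable from $v$ by at most $t$ short edges inside $Q$. By (5),

$$\frac\gamma2|B_t|\ \le\ \mathbf 1_{B_t}^{\top}A\mathbf 1_{B_{t+1}}\ \le\ \frac{|B_t||B_{t+1}|}M+\lambda\sqrt{|B_t||B_{t+1}|}.$$

If $|B_{t+1}|\le\gamma M/4$, this gives

$$|B_{t+1}|\ge\Big(\frac\gamma{4\lambda}\Big)^2|B_t|\ge16K^2|B_t|.$$

Since $K^h\ge n\ge M$, this growth cannot continue for $h$ steps. Hence $|B_h|>\gamma M/4$. Every point of $B_h$ is within $h\rho\le2hr$ of $v$, which proves (4) with $\alpha=2h$.

### C.3 Metrics of negative type

**A kernel.** If $\rho>0$, define

$$W(x,y)=\Big(1+\frac{d(x,y)}\rho\Big)^{-q}=\frac1{(q-1)!}\int_0^\infty t^{q-1}e^{-t}e^{-td(x,y)/\rho}\,dt .$$

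If $\rho=0$, let $W$ be the identity matrix. In both cases $W$ is positive semidefinite, by Fact 2 in the first case. It has nonnegative entries and unit diagonal, and

$$W(x,y)\ge\gamma\ \text{ if }d(x,y)\le\rho,\qquad W(x,y)\le\gamma^3\ \text{ if }d(x,y)>7\rho.\tag{6}$$

Write $W(x,y)=\langle\phi(x),\phi(y)\rangle$ with unit vectors $\phi(x)$. For $Z\subset U$, let $\mu_Z$ be the mean of $\phi$ over $Z$. The algorithm only evaluates $W$, at cost $O(q)$ per entry.

Short edges make up at least a fraction $\gamma$ of all edges. Using (5), (6) and the positive semidefiniteness of $W$, we get

$$\gamma^2\le\frac{\operatorname{tr}(AW)}M\le\|\mu_U\|^2+\lambda\,\frac{\operatorname{tr}W}M=\|\mu_U\|^2+\lambda.$$

Thus $\|\mu_U\|^2\ge\gamma^2/2$.

**Halving.** Set $Z_0=U$ and $a_i=2^{14+4q+\lfloor i/2\rfloor}$. While $|Z_i|>a_i$, split $Z_i$ into blocks of $a_i$ points. This is possible because both numbers are powers of 2.

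In each block, form pairs $(x_j,y_j)$ and let $g_j=\phi(x_j)-\phi(y_j)$, so that $\|g_j\|^2\le2$. Choose signs $\varepsilon_j\in\{-1,1\}$ in order, so that

$$\Big\langle\sum_{l<j}\varepsilon_lg_l,\ \varepsilon_jg_j\Big\rangle\le0.$$

Then $\|\sum_j\varepsilon_jg_j\|^2\le a_i$. Keep $x_j$ if $\varepsilon_j=1$, and keep $y_j$ otherwise. The kept points of all blocks form $Z_{i+1}$.

The mean of a block changes by $a_i^{-1}\sum_j\varepsilon_jg_j$. Averaging over the blocks gives $\|\mu_{Z_{i+1}}-\mu_{Z_i}\|\le a_i^{-1/2}$. The final set $Z$ therefore satisfies

$$\delta:=\|\mu_Z-\mu_U\|\le\sum_{i\ge0}a_i^{-1/2}\le\frac{7\gamma^2}{128}\le\frac{\gamma^2}{12}.$$

**The center.** Choose $v\in Z$ maximizing $\langle\phi(v),\mu_Z\rangle$. The maximum is at least the average over $Z$, which is $\|\mu_Z\|^2$. All the vectors involved have norm at most 1, so

$$\frac1M\sum_{y\in U}W(v,y)=\langle\phi(v),\mu_U\rangle\ge\|\mu_Z\|^2-\delta\ge\|\mu_U\|^2-3\delta\ge\frac{\gamma^2}4.$$

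By (6), the points farther than $7\rho$ from $v$ contribute at most $\gamma^3\le\gamma^2/8$ to this average. Since $W\le1$, at least $\gamma^2M/8$ points lie within $7\rho\le14r$ of $v$. This proves (4) with $\alpha=14$.

Round $i$ evaluates $O(|Z_i|a_i)$ entries of $W$, and so does the choice of $v$ when $Z=Z_i$. Since $|Z_i|=M2^{-i}$, the total time is $O(MK^4\log K)$. ∎

## D Proofs of Proposition 3 and Theorem 1

### D.1 Proof of Proposition 3

After each compression, the weight of a representative is the number of original points sent to it. There are at most $J=1+\log_2n$ weight classes. We treat them separately by Lemma 1(c) and compose the resulting maps by Lemma 1(b). The bookkeeping takes time $O(n)$ per compression. The number of representatives never increases.

**Stage 1.** If $n\le K^2$, one application of Proposition 1 leaves

$$O(n/\sqrt K+K^{2/3}n^{1/3})=O(\sqrt{nK})$$

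representatives.

Now let $n>K^2$. Applying Proposition 1 to the classes of $m\le n$ weighted points takes time $O(nK)$. By concavity, the number of representatives it leaves is

$$O\big(m/\sqrt K+(JK)^{2/3}m^{1/3}\big)=O\big(m/\sqrt K+\sqrt{nK}\big).$$

The last step uses $J^{2/3}(K/n)^{1/6}\le J^{2/3}n^{-1/12}=O(1)$. After 70 applications, $O(nK^{-35}+\sqrt{nK})$ representatives remain. If $n\le K^{71}$, this is $O(\sqrt{nK})$.

**Stage 2.** If $n>K^{71}$, the number remaining is $O(nK^{-35})$. Applying Proposition 2 to the weight classes takes time $O(nK)$. It leaves $O(K^2\log^2n)=O(\sqrt{nK})$ representatives.

**Stage 3.** Consider the following step on $m$ points. If $m<8K$, return the identity. Otherwise set $s=\lfloor m/(4K)\rfloor$, and give each point the list of its $s$ nearest points, including itself. Run Pack and assign the $\lceil m/2\rceil$ points that move least. This takes time $O(m^2)$ and uses at most $8K$ representatives.

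Suppose that $(C,r)$ fits the input. At most $Ks\le m/4$ inliers have a label shared by fewer than $s$ inliers. Every other inlier has a list of radius at most $2r$, and so moves by at most $4r$. There are at least $5m/8\ge\lceil m/2\rceil$ such points. Hence this is a $4$-step.

Repeat it on each weight class of the $O(\sqrt{nK})$ representatives. This takes time $O(nK)$ and leaves $O(K\log^2n)$ representatives.

We have composed at most 72 summaries. All their parameters are absolute constants, apart from one factor $2h$ in Stage 2 for general metrics. Lemma 1(b) gives the stated $\alpha$ and $\beta$. ∎

### D.2 Proof of Theorem 1

**Fact 3** (Mettu and Plaxton, 2003, including their extension to approximate metrics such as squared distances). For $z\in\{1,2\}$ there are a constant $c_z\ge1$ and a deterministic algorithm with the following guarantee. Given $m\ge k$ weighted points whose nonzero distances differ by a factor of at most $\Phi$, it returns $k$ of them whose cost is at most $c_z$ times that of the best $k$-subset. Its running time is $O(m^2+m\log\Phi)$.

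Let $\sigma$ be the summary of Proposition 3, and let $R=\sigma(V)$ with its weights. Let $\mathrm{opt}_R$ be the least weighted cost on $R$ of at most $k$ centers from $R$. We first find $S\subset R$ whose weighted cost is at most $3c_z\,\mathrm{opt}_R$. If $|R|\le k$, take $S=R$.

Otherwise, run farthest-first traversal on $R$ (Gonzalez, 1985). In time $O(|R|k)$ it finds $k$ centers whose covering radius $a>0$ is at most twice the optimal covering radius. The weights are positive integers summing to $n$, so

$$a/2\le\mathrm{opt}_R\le na.$$

Clamp every nonzero distance to the interval $[a/n,\ 4c_zna]$. The result is a metric with $\Phi=O(n^2)$, and its optimum is at most

$$\mathrm{opt}_R+a\le\min\{3\,\mathrm{opt}_R,\ 2na\}.$$

Apply Fact 3 to this metric. The output $S$ has clamped cost at most $2c_zna$, so no distance from a point to its assigned center was lowered by clamping. Its true weighted cost is therefore at most $3c_z\,\mathrm{opt}_R$. The time used is $O(|R|^2+|R|\log n)=O(nK)$.

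Finally, let $E=(\sum_xd(x,\sigma(x))^z)^{1/z}$. Replacing arbitrary centers by their nearest points of $R$ at most doubles the distance from each point of $R$ to the centers. Minkowski's inequality then gives $\mathrm{opt}_R\le2(\mathrm{opt}_z+E)$, and hence

$$\mathrm{cost}_z(S)\le E+6c_z(\mathrm{opt}_z+E).$$

By Lemma 1(d), $E=O(\alpha)\,\mathrm{opt}_z$. Both parts of the theorem follow. ∎

## E Proof of Theorem 2

The claim is trivial for $h\le4$. Assume $h\ge5$, so that $n>K^4\ge(2k)^2$.

We use the existence of bounded-degree expanders (see Hoory et al., 2006). There are absolute constants $d_0$ and $\eta>0$ and, for every $n$, a connected graph $H$ on $V$ of maximum degree at most $d_0$ in which every set $Y$ with $|Y|\le n/2$ has at least $\eta|Y|$ neighbors outside $Y$.

After the algorithm has chosen $S$, let it also query every pair in $S\times V$. It then makes at most $2nK$ queries in total.

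**The adversary.** It maintains a set of *permanent* edges, initially those of $H$. A vertex is *open* as long as it is incident to fewer than $8K$ permanent edges outside $H$. The *current graph* consists of the permanent edges and all pairs of open vertices, each with length 1. To answer a query, the adversary picks a shortest path in the current graph, reports its length, and makes its edges permanent.

The current graph never gains an edge, and every reported path survives. All answers therefore agree with the shortest-path metric $d$ of the final graph.

Open vertices are pairwise adjacent, so a shortest path contains at most two of them. Each query thus creates at most one new permanent edge, and that edge joins open vertices. This has two consequences:

- At most $2\cdot2nK/(8K)=n/2$ vertices cease to be open.
- The permanent graph has maximum degree at most $\Delta=8K+d_0$.

**The cost of $S$.** All distances from $S$ were queried, so they are realized by permanent paths. For each integer $t\ge0$, at most $k(\Delta+1)^t$ points are within distance $t$ of $S$. At least half of the points are therefore at distance at least

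$$\frac{\log(n/(2k))}{\log(\Delta+1)}=\Omega(h)$$

from $S$. Hence $\mathrm{cost}_z(S)=\Omega(h\,n^{1/z})$.

**The optimum.** For $j\ge1$, let $Y_j$ be the set of points at distance at least $j$ from the final open set. Then $|Y_1|\le n/2$. The set $Y_j$ contains $Y_{j+1}$ and all its neighbors in $H$, so $|Y_j|\ge(1+\eta)|Y_{j+1}|$.

Fix an open vertex. A point at distance $j$ from the open set is within $j+1$ of this vertex. Using it as the only center gives

$$\mathrm{opt}_z^{\,z}\le n+n\sum_{j\ge1}(j+1)^z(1+\eta)^{1-j}=O(n).$$

The ratio is therefore $\Omega(h)$. ∎

## F Proof of Corollary 1

Take $\alpha$ and $\beta\ge1$ from Proposition 3, valid for all sets of at most $n$ points. For sets of fewer than $K$ points, use the identity summary. Set $\varepsilon=1/(4\beta)$.

**The structure.** Points are stored in layers. To build layer $i$ from a set $P_i$ of $n_i$ points, compute a summary of $P_i$. Store the $\lceil n_i/2\rceil$ points that move least, grouped by representative, and build layer $i+1$ from the others. The process ends with an empty layer. Each layer has a counter $u_i$ of the updates made since it was built.

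A deleted point is removed from its group. An inserted point is placed in the final layer. After each update, take the first $i$ with $u_i>\varepsilon n_i$, and rebuild from layer $i$ using all points in the layers $i,i+1,\dots$. Such an index exists because the final layer has $n_i=0$. Between updates, $u_i\le\varepsilon n_i$ for every $i$.

**Update time.** We always have $n_{i+1}\le(1/2+\varepsilon)n_i\le3n_i/4$, so there are $O(\log n)$ layers. A rebuild from layer $i$ involves at most $n_i+u_i=O(u_i)$ points. The new layer sizes decrease geometrically, so it takes time $O(Ku_i)$. Charge $O(K)$ to each update counted by $u_i$. An update is charged at most once per layer index, which gives amortized time $O(K\log n)$.

**Requests.** Send each nonempty group to one of its surviving members. We claim that this map is a $(2\alpha,8\beta)$-summary of the current set.

Fix $(C,r)$ and let $o$ be the number of current outliers. If $o\le\varepsilon n_i$, then $P_i$ contained at most $o+u_i\le2\varepsilon n_i$ outliers. Its summary moved at most $2\beta\varepsilon n_i=n_i/2$ points by more than $\alpha r$. Every group in layer $i$ therefore has diameter at most $2\alpha r$.

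If some layer has $o>\varepsilon n_i$, take the first one. This layer and all later ones together hold at most $n_i+u_i\le2o/\varepsilon=8\beta o$ points. This proves the claim.

There are $O(K\log^3n)$ groups, and their sizes are maintained under updates. The argument of Appendix D.2 then produces the centers in time $O(K^2\log^6n)$. ∎
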